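# A Short Convergence Proof for a Current Sensorless AC-DC Converter Estimator with Scalar Filter Gain

Claude

*Autonomous unpublished manuscript*

*Abstract*— Tavan and Sabahi proposed a fifth-order estimator that recovers the input current, source amplitude and load conductance of an AC-DC boost converter from its output voltage. This note gives a short, self-contained proof of its global exponential convergence in normal operation, when the filter gain $\mathcal D$ is a positive multiple of the identity. One change of coordinates removes the filter from the excitation condition, which can then be checked by inspection. The original claim allows any positive definite $\mathcal D$, but the restriction is unavoidable: every other $\mathcal D$ gives an unbounded error for some steady state and some choice of the remaining gains. For scalar $\mathcal D$, convergence is also proved along every trajectory with bounded current and with voltage bounded away from zero.

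## I. INTRODUCTION

The averaged model of the single-phase full-bridge boost converter is

$$L\frac{di}{dt}=-uv+E\sin(\omega t),\tag{1}$$

$$C\frac{dv}{dt}=ui-Gv.\tag{2}$$

Here $i$ is the input current, $v>0$ is the output voltage and $u\in[-1,1]$ is the control. The constants $L,C,\omega,E,G$ are positive. Power factor compensation aims to keep $v$ near a set point $V_d>E$, with $i$ in phase with the source. Controllers for this task, such as those in [1], use the current, the source amplitude $E$ and the load conductance $G$.

Tavan and Sabahi [2] estimate all three from $v$, using an immersion and invariance design with a filtered transformation (see also [3]). Their main result is that the estimates converge globally and exponentially in normal operation. Their argument begins with a Lyapunov function and refers to a proof in [4] to pass from persistency of excitation (PE) to exponential stability. It then examines the excitation of a regressor produced by time-varying filters. This step uses a boundedness lemma from [1], preservation of PE under filtering, a proposition from [5], and two arguments by contradiction. We know of no other proof for this estimator. The later work [6] treats a different estimator, and its general result on exponential parameter convergence assumes PE of a filtered regressor.

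The main contribution of this note is a proof that never examines the excitation of a filtered signal. In suitable coordinates the regressor consists of $u$, $u\cos(\omega t)$ and $v$, whose independence follows from a zero crossing of $u$. The estimator and the Lyapunov function are those of [2]. The coordinates use the idea of parameter estimation-based observers [7], which turn an unknown state into an unknown constant. The closing estimate is the classical output injection argument [8], [9, Sec. 2.5]. It is written out here, so no external stability or excitation theorem is needed.

One correction to the statement in [2] is necessary. It allows any symmetric positive definite gain $\mathcal D$, and in that generality it is false. Section III proves it for $\mathcal D=d\mathcal I$, where $\mathcal I$ is the identity, with all other gains and all initial conditions arbitrary. Section IV shows that these are exactly the matrices $\mathcal D$ for which the claim holds, and that a steady state is not needed. The proof in Section III is independent of Section IV.

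## II. PROBLEM STATEMENT

Fix a trajectory of (1), (2) on $[0,\infty)$. The constants $L,C,\omega$ and the signals $v,u,\dot u$ are available, and $u$ is locally absolutely continuous. In [2], normal operation means that the converter approaches a periodic steady state with

$$i_s(t)=I_s\sin(\omega t-\Delta\rho),\qquad I_s>0,\quad |\Delta\rho|<\pi/2.\tag{3}$$

By (1), the corresponding control and voltage satisfy

$$u_sv_s=E\sin(\omega t)-L\omega I_s\cos(\omega t-\Delta\rho).\tag{4}$$

The right side is negative at $t=0$ and positive at $t=\pi/\omega$. Normal operation therefore implies the following assumption, which is all we use.

*Assumption 1:* There are continuous $2\pi/\omega$-periodic functions $u_s$ and $v_s>0$ such that $u_s$ changes sign, and $u-u_s\to0$ and $v-v_s\to0$ as $t\to\infty$.

With

$$\theta:=\begin{bmatrix}E\\G\end{bmatrix},\qquad \varphi_1:=\frac1L\begin{bmatrix}\sin(\omega t)\\0\end{bmatrix},\qquad \varphi_0:=\frac1C\begin{bmatrix}0\\-v\end{bmatrix},\tag{5}$$

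the model reads

$$\frac{di}{dt}=-\frac{uv}{L}+\varphi_1^\top\theta,\qquad \dot v=\frac uC\,i+\varphi_0^\top\theta.\tag{6}$$

The task is to estimate $i$ and $\theta$.

## III. ESTIMATOR AND ITS CONVERGENCE

### A. Design procedure

We recall the design of [2]. Its gains are a number $k>0$ and symmetric positive definite $2\times2$ matrices $\mathcal T,\mathcal D$. Put

$$\mathcal C_1:=u/C,\qquad \mathcal C_2:=\mathcal C_1\mu+\varphi_0,\qquad \mathcal C:=\operatorname{col}(\mathcal C_1,\mathcal C_2),\tag{7}$$

where $\mu\in\mathbb R^2$ is the state of the filter

$$\dot\mu=-k(\mathcal I+\mathcal D)\mathcal C_2\mathcal C_1+\varphi_1.\tag{8}$$

The unknown vector is $\eta:=\operatorname{col}(\iota,\theta)$, with $\iota:=i-\mu^\top\theta$. By (6),

$$\dot\iota=(\varphi_1-\dot\mu)^\top\theta-uv/L,\qquad \dot v=\mathcal C^\top\eta.$$

The estimates are

$$\hat\eta=\operatorname{col}(\hat\iota,\hat\theta):=\zeta+\beta(v,t),\qquad \hat i:=\hat\iota+\mu^\top\hat\theta,\tag{9}$$

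where

$$\beta(v,t):=\frac{kv}{C}\operatorname{col}\Big(u,\ \mathcal{TD}\big(u\mu-\tfrac12[0,\ v]^\top\big)\Big),\tag{10}$$

$$\dot\zeta=\operatorname{col}\Big((\varphi_1-\dot\mu)^\top\hat\theta-\frac{uv}L,\ 0,\ 0\Big)-\frac{\partial\beta}{\partial v}\mathcal C^\top\hat\eta-\frac{\partial\beta}{\partial t}.\tag{11}$$

Write $\bar\eta=\operatorname{col}(\bar\iota,\bar\theta):=\eta-\hat\eta$, and let $y:=\mathcal C^\top\bar\eta$ be the error in the prediction of $\dot v$. Since $\partial\beta/\partial v=k\operatorname{col}(\mathcal C_1,\mathcal{TD}\mathcal C_2)$, differentiation gives

$$\dot{\bar\iota}=(\varphi_1-\dot\mu)^\top\bar\theta-k\mathcal C_1y,\qquad \dot{\bar\theta}=-k\mathcal{TD}\mathcal C_2\,y.\tag{12}$$

By (8), this is the error system (36) of [2]:

$$\dot{\bar\eta}=-k\begin{bmatrix}\mathcal C_1^2&-\mathcal C_1\mathcal C_2^\top\mathcal D\\ \mathcal{TD}\mathcal C_2\mathcal C_1&\mathcal{TD}\mathcal C_2\mathcal C_2^\top\end{bmatrix}\bar\eta.\tag{13}$$

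### B. Stability analysis

*Proposition 1:* Let $\mathcal D=d\mathcal I$. Let $k>0$, $d>0$, $\mathcal T=\mathcal T^\top>0$ and $\mu(0)$ be arbitrary. Then the origin of (13) is uniformly stable. Under Assumption 1, $\mu$ is bounded and there are $M,\lambda>0$ such that every solution of (13) satisfies

$$|\bar\eta(t)|\le Me^{-\lambda(t-t_0)}|\bar\eta(t_0)|,\qquad t\ge t_0\ge0.\tag{14}$$

The constants depend only on the converter and its trajectory, the gains and $\mu(0)$.

*Proof: Step 1 (dissipation).* Let $V:=\frac12(\bar\iota^2+\bar\theta^\top\mathcal T^{-1}\bar\theta)$. Put $p:=\mathcal C_1\bar\iota$ and $q:=\mathcal C_2^\top\bar\theta$, so that $y=p+q$. By (13) and the Cauchy–Schwarz inequality,

$$\dot V=-k(p^2+dq^2)\le-\gamma y^2,\qquad \gamma:=\frac{kd}{1+d}.\tag{15}$$

This proves uniform stability.

*Step 2 (coordinates).* Let $\nu:=\mu+\operatorname{col}\big(\cos(\omega t)/(L\omega),\,0\big)$, so that $\dot\nu=\dot\mu-\varphi_1$. Define

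$$\xi:=\begin{bmatrix}\bar\iota+\nu^\top\bar\theta\\ \bar\theta\end{bmatrix},\qquad \psi:=\frac1C\operatorname{col}\Big(u,\ -\frac{u\cos(\omega t)}{L\omega},\ -v\Big).\tag{16}$$

Then (7) and (12) give

$$y=\psi^\top\xi,\qquad \dot\xi=-k\begin{bmatrix}\mathcal C_1+d\,\nu^\top\mathcal T\mathcal C_2\\ d\,\mathcal T\mathcal C_2\end{bmatrix}y.\tag{17}$$

Thus $\dot\xi$ is proportional to $y$, and the regressor $\psi$ does not contain $\mu$.

*Step 3 (excitation).* Let $\psi_s$ be $\psi$ evaluated at $(u_s,v_s)$, and suppose $\psi_s^\top c\equiv0$ for some $c\in\mathbb R^3$. At a zero of $u_s$ this gives $c_3=0$. On an interval where $u_s\ne0$ it then gives $c_1=c_2\cos(\omega t)/(L\omega)$, so $c=0$.

Hence the integral of $\psi_s\psi_s^\top$ over a period is at least $2\alpha\mathcal I$ for some $\alpha>0$. Since $\psi-\psi_s\to0$, the signal $\psi$ is bounded, and the integral of $\psi\psi^\top$ is at least $\alpha\mathcal I$ over every period starting at or after some time $t_1\ge0$. With $P:=t_1+2\pi/\omega$,

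$$\sup_{t\ge0}|\psi(t)|<\infty,\qquad \int_t^{t+P}\psi\psi^\top ds\ge\alpha\mathcal I\quad\text{for all }t\ge0.\tag{18}$$

*Step 4 (boundedness).* With $\kappa:=k(1+d)$, the filter (8) reads $\dot\mu=-\kappa\mathcal C_1^2\mu+f$, where $f:=\varphi_1-\kappa\mathcal C_1\varphi_0$ is bounded. The first diagonal entry in (18) gives $\int_t^{t+P}\mathcal C_1^2\,ds\ge\alpha$. By variation of constants,

$$|\mu(t)|\le|\mu(0)|+\frac{P\sup|f|}{1-e^{-\kappa\alpha}}.$$

So $\nu$ and $\mathcal C_2$ are bounded. By (16) and (17), there is a constant $N$, independent of the solution $\bar\eta$, with

$$|\psi|\le N,\qquad |\dot\xi|\le N|y|,\qquad V\le N|\xi|^2.\tag{19}$$

*Step 5 (decay).* Fix $t$ and let $\|\cdot\|$ be the norm of $L^2[t,t+P]$. On this interval $|\xi(s)-\xi(t)|\le N\sqrt P\,\|y\|$. Since $\psi(s)^\top\xi(t)=y(s)-\psi(s)^\top(\xi(s)-\xi(t))$, (18) gives

$$\sqrt\alpha\,|\xi(t)|\le\|\psi(\cdot)^\top\xi(t)\|\le(1+N^2P)\|y\|.\tag{20}$$

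Together with (15) and (19), this yields

$$V(t)-V(t+P)\ge\gamma\|y\|^2\ge\sigma V(t),\qquad \sigma:=\frac{\gamma\alpha}{N(1+N^2P)^2}.\tag{21}$$

Thus $V(t+P)\le e^{-\sigma}V(t)$. As $V$ is nonincreasing and is a fixed positive definite quadratic form in $\bar\eta$, (14) follows with $\lambda=\sigma/(2P)$. ∎

*Remark 1:* The intermediate claim of [2], that (14) holds whenever $\mathcal C_1$ and $\mathcal C_2$ are bounded and PE, also follows for $\mathcal D=d\mathcal I$. Apply Step 5 with $\xi=\bar\eta$, $y=\operatorname{col}(p,q)$, $\gamma=k\min(1,d)$ and the $3\times2$ block matrix $\psi=\operatorname{diag}(\mathcal C_1,\mathcal C_2)$. The bounds (19) then follow directly from (13).

### C. State and parameter estimation

By (9),

$$i-\hat i=\bar\iota+\mu^\top\bar\theta,\qquad \operatorname{col}(E-\hat E,\ G-\hat G)=\bar\theta.\tag{22}$$

For $\mathcal D=d\mathcal I$ and under Assumption 1, $\mu$ is bounded and (14) holds. The errors in the current, the source amplitude and the load conductance therefore tend to zero exponentially, from every initial state $(\zeta(0),\mu(0))\in\mathbb R^5$.

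## IV. RANGE OF VALIDITY

### A. Operation without a steady state

*Proposition 2:* Proposition 1 remains true if Assumption 1 is replaced by $\sup|i|<\infty$ and $v_0:=\inf v>0$.

*Proof:* Assumption 1 was used only to obtain (18). By (2), $C\dot v\le\sup|i|-Gv$, so $v$ and $\psi$ are bounded.

Suppose that no pair $P,\alpha>0$ satisfies (18). Then for each $n$ there are an interval $J_n$ of length $2\pi n/\omega$ and a unit vector $c^{(n)}$ with $\int_{J_n}(\psi^\top c^{(n)})^2ds\le1$. Pass to a subsequence along which $c^{(n)}\to c$, and write $\langle\cdot\rangle_n$ for the mean over $J_n$. With $g(t):=c_1-c_2\cos(\omega t)/(L\omega)$,

$$\langle|ug-c_3v|\rangle_n\to0,\qquad \langle uv\rangle_n\to0,\qquad \langle ui-Gv\rangle_n\to0.\tag{23}$$

The first limit uses the boundedness of $\psi$. The other two come from averaging (1) and (2), since $i$ and $v$ are bounded. There are three cases.

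1. *$c_3\neq0$ and $g$ has a zero.* On a fixed positive fraction of every period, $|g|\le|c_3|v_0/2$ and hence $|ug-c_3v|\ge|c_3|v_0/2$. This contradicts the first limit.
2. *$c_3\ne0$ and $g$ has no zero.* Multiply $ug-c_3v$ by the bounded function $v/g$. The first two limits give $\langle v^2/g\rangle_n\to0$. But $v^2/g$ has constant sign and modulus at least $v_0^2/\max|g|$.
3. *$c_3=0$.* Then $g$ has finitely many zeros per period, so the fraction $m(\epsilon)$ of a period on which $|g|<\epsilon$ tends to zero with $\epsilon$. From $\langle|u|\rangle_n\le m(\epsilon)+\epsilon^{-1}\langle|ug|\rangle_n$ we get $\langle|u|\rangle_n\to0$. The third limit now contradicts $Gv\ge Gv_0>0$. ∎

### B. Non-scalar filter gains

For general $\mathcal D$, the term $dq^2$ in (15) becomes $(\bar\theta^\top\mathcal D\mathcal C_2)(\mathcal C_2^\top\bar\theta)$. In [2] this is taken to be nonnegative. It is nonnegative for all $\bar\theta$ only if $\mathcal C_2$ is zero or an eigenvector of $\mathcal D$. The next result shows that no other argument can close this gap.

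*Proposition 3:* Let $\mathcal D=\mathcal D^\top>0$ not be a multiple of $\mathcal I$. There are a converter, a steady state (3) with $\Delta\rho=0$, $|u|<1$ and $v>E$, gains $k>0$ and $\mathcal T=\mathcal T^\top>0$, and an initial estimator state for which $(i-\hat i,\ \theta-\hat\theta)$ is unbounded.

*Proof:* It suffices to find a steady state, a gain $k>0$, a $2\pi/\omega$-periodic solution $\mu$ of (8), and $\mathcal T_0=\mathcal T_0^\top>0$ with

$$\int_0^{2\pi/\omega}\mathcal C_2^\top\mathcal T_0\mathcal D\,\mathcal C_2\,dt<0.\tag{24}$$

Indeed, the matrix in (13) is then periodic, with trace $-k(\mathcal C_1^2+\mathcal C_2^\top\mathcal{TD}\mathcal C_2)$. The signals $\mathcal C_1,\mathcal C_2$ do not depend on $\mathcal T$, so the trace has positive mean when $\mathcal T$ is a large multiple of $\mathcal T_0$. By Liouville's formula, the transition matrix over a period has determinant greater than one. It thus has an eigenvalue outside the unit circle, and (13) has an unbounded solution. A suitable $\zeta(0)$ realizes this solution. Since $\mu$ is bounded, the errors (22) are unbounded too.

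*Choice of $\mathcal T_0$.* The matrix $\mathcal D$ has only two eigendirections. Choose $I_s>0$ so that $h:=\operatorname{col}(1,-I_s)$ is not an eigenvector. Then $(h,\mathcal Dh)$ is a basis. Let $\mathcal T_0$ represent the inner product whose Gram matrix in this basis is $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$. Then $h^\top\mathcal T_0\mathcal Dh=-1$.

*The steady state.* For $\epsilon>0$ and $G\ge0$, take

$$\omega=1,\quad L=C=\tfrac12,\quad i=I_s\sin t,\quad V_d^2=I_s^2(\tfrac12+\epsilon),\quad E=2GV_d^2/I_s.$$

Substitution shows that (1), (2) hold if $v>0$ and

$$uv=E\sin t-\tfrac12I_s\cos t,\qquad v^2=V_d^2+a\cos2t+b\sin2t,\tag{25}$$

where $a-2Gb=I_s^2/2$ and $2Ga+b=-2GV_d^2$. These equations determine $a,b$ continuously in $G$. At $G=0$ they give

$$v=I_sr,\qquad u=-\frac{\cos t}{2r},\qquad r:=\sqrt{\cos^2t+\epsilon}.$$

Hence for fixed $\epsilon$ and small $G>0$, (25) defines a steady state with $|u|<1$ and $v>E>0$. It satisfies $v(t+\pi)=v(t)$ and $u(t+\pi)=-u(t)$.

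*The filter.* Equation (8) is linear in $\mu$. Its coefficient is $\pi$-periodic, and its forcing changes sign under a shift by $\pi$. A solution with $\mu(\pi)=-\mu(0)$ is therefore $2\pi$-periodic. This condition is a linear equation for $\mu(0)$ with the positive definite matrix

$$\mathcal I+\exp\Big(-k(\mathcal I+\mathcal D)\int_0^\pi\mathcal C_1^2\,dt\Big).$$

So there is exactly one such solution, and it depends continuously on $(k,G)$, uniformly in $t$. At $k=G=0$ it is $\mu=\operatorname{col}(-2\cos t,0)$, which gives

$$\mathcal C_2=2\operatorname{col}\big(\cos^2t/r,\ -I_sr\big).$$

As $\epsilon\to0$, this tends uniformly to $2|\cos t|\,h$, and the integral in (24) tends to $-4\pi$. Fix $\epsilon$ so that the integral is negative. By continuity, (24) holds for all sufficiently small $k,G>0$. ∎

*Remark 2:* The failure is not confined to the converter just constructed. Take any periodic steady state (3). Then $v_s^2$ solves a stable first-order linear equation with $\pi/\omega$-periodic forcing, so $v_s$ is $\pi/\omega$-periodic and the filter argument above applies. At $k=0$ it gives $\mathcal C_2=-C^{-1}\operatorname{col}(u_s\cos(\omega t)/(L\omega),\,v_s)$. By (4), the mean $R$ of $\mathcal C_2\mathcal C_2^\top$ has $R_{12}=-I_s\cos(\Delta\rho)/(2C^2)\ne0$. For $\mathcal D=\operatorname{diag}(d_1,d_2)$ with $d_1/d_2$ large,

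$$\det(\mathcal DR+R\mathcal D)=4d_1d_2R_{11}R_{22}-(d_1+d_2)^2R_{12}^2<0.$$

Hence $w^\top\mathcal DRw<0$ for some $w$, and (24) holds with $\mathcal T_0=ww^\top+\delta\mathcal I$ for small $\delta,k>0$. Every such steady state therefore admits destabilizing gains with $\mathcal D$ diagonal.

*Remark 3:* A scalar $\mathcal D$ still allows the adaptation gain $\mathcal{TD}$ to be any symmetric positive definite matrix. It is also the choice made in the simulations of the companion paper [4].

## V. CONCLUSION

For a scalar filter gain, global exponential convergence of the estimator of [2] follows from a dissipation inequality and the independence of $u$, $u\cos(\omega t)$ and $v$. It holds in normal operation, and also whenever the current is bounded and the voltage stays away from zero. For every non-scalar filter gain the unrestricted claim fails. Like the convergence result in [2], these results concern the estimator along a given converter trajectory. They do not assert stability of a loop closed through the estimates.
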